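\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Reg}(\mathcal{M})}
\DeclareMathOperator{\im}{im}

\title{The Riemannian Geometry of Linear Convolutional Networks\\ from One Jacobian Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Achour, Kohn and Rauhut on linear
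convolutional networks: over the smooth locus of the function space, the neural
tangent kernel is determined by the end-to-end filter and the conserved
differences of squared filter norms, and it defines a Riemannian metric. The
known proof rests on Zariski's connectedness theorem and Zariski's main theorem.
We replace both by the remark that a Jacobian determinant cannot vanish in
codimension two only. The argument is the same in every signal dimension $D$.
For $D=1$ it gives the original statement. For $D\geq2$ it gives the original
statement whenever no two layers are interchangeable. In the remaining case that
statement is false, and we determine the correct number of parameters and exactly
when their kernels agree.
\end{abstract}

\section{INTRODUCTION}

Training moves the parameters of a network, but the object of interest is the
function that they represent. It is therefore natural to ask whether this function
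obeys an evolution equation of its own. For fully connected linear networks with
balanced initialization it does, and the equation is a Riemannian gradient flow
\citep{arora,bah}. For linear \textbf{convolutional} networks with filters
$w_1,\ldots,w_H$, \citet{akr} showed that balancedness can be replaced by knowledge
of the conserved quantities
\begin{equation}\label{eq:inv}
 \delta_l=\|w_{l+1}\|^2-\|w_l\|^2,\qquad l=1,\ldots,H-1.
\end{equation}

It is not hard to recover the layers from a \emph{generic} end-to-end filter. The
difficulty of their theorem is that it concerns \emph{every} smooth point of the
function space. At each such point, one must exclude both additional factorizations
and a drop in the rank of the parametrization. In this paper, we exclude the rank
drop first, by a dimension count. The inverse function theorem then carries
uniqueness from generic points to all smooth points.

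\subsection{Gradient flow for convolutional linear networks}

Layer $l$ has a filter $w_l$ of format $k_l^{(1)}\times\cdots\times k_l^{(D)}$ and
a stride $s_l\in\mathbb{Z}_{>0}^D$. It maps a signal $X$ to
$(\sum_j w_{l,j}X_{is_l+j})_i$, where multi-indices start at zero and are multiplied
entrywise. Put $t_l^{(m)}:=s_1^{(m)}\cdots s_{l-1}^{(m)}$ and
$N_l^{(m)}:=t_l^{(m)}(k_l^{(m)}-1)$. Following \citet{kmmt}, we identify $w_l$ with
the form
\[
 P_l=\sum_j w_{l,j}\prod_{m=1}^D x_m^{N_l^{(m)}-t_l^{(m)}j_m}\,y_m^{t_l^{(m)}j_m}.
\]
Let $V_l$ be the real vector space of these forms, with the Euclidean norm of the
coefficients. When the layers are composed, $w_{1,j_1}\cdots w_{H,j_H}$ multiplies the
input entry at offset $\sum_l t_lj_l$. So the end-to-end filter is the coefficient
vector of a product:
\[
 \mu:\Theta:=V_1\times\cdots\times V_H\to\R^k,\qquad
 \theta=(P_1,\ldots,P_H)\mapsto P_1\cdots P_H .
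\]
As in \citet{akr}, every filter has at least two entries. We also assume $H\geq2$,
since for $H=1$ the map $\mu$ is the identity. A superscript $\C$ denotes
complexification.

The \emph{neuromanifold} is $\M:=\mu(\Theta)$. Its Zariski closure $Z\subseteq\C^k$ is
also the closure of $\mu(\Theta^\C)$, and hence irreducible. Let $Y$ be the set of real
nonsingular points of $Z$. As in \citet{kmst} and \citet{akr}, the \emph{smooth locus}
of $\M$ is $\Reg:=\M\cap Y$.

Let $J_\theta$ be the Jacobian matrix of $\mu$. The \textbf{neural tangent kernel}
(NTK) of \citet{ntk} is $K_\theta:=J_\theta J_\theta^\top$. For a smooth loss $\ell$ on
$\R^k$, the gradient flow of $\ell\circ\mu$ and the induced motion of $v=\mu(\theta)$ are
\begin{equation}\label{eq:flow}
 \dot\theta=-J_\theta^\top\nabla\ell(v),\qquad \dot v=-K_\theta\nabla\ell(v).
\end{equation}
Let $h:\Theta\to\R^{H-1}$ have the components $h_l(\theta):=\|P_{l+1}\|^2-\|P_l\|^2$, so
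that \eqref{eq:inv} reads $h(\theta)=\delta$. The flow conserves $h$, because
\begin{equation}\label{eq:grad}
 \nabla h_l=2\,(0,\ldots,0,-P_l,P_{l+1},0,\ldots,0)\in\ker J_\theta .
\end{equation}
We write $\Theta_\delta:=h^{-1}(\delta)\cap\mu^{-1}(\Reg)$.

We call layers $i<j$ \emph{interchangeable} if $V_i=V_j$. This means that they have the
same format and that $s_i^{(m)}=\cdots=s_{j-1}^{(m)}=1$ whenever $k_i^{(m)}>1$. Let $G$ be
the group of permutations $\sigma$ with $V_{\sigma(l)}=V_l$ for all $l$. We call $\delta$
\emph{compatible} if
\[
 \delta_i+\cdots+\delta_{j-1}=0\quad\text{for all interchangeable layers } i<j,
\]
that is, if it gives interchangeable filters equal norms. If $G$ is trivial, every
$\delta$ is compatible.

\subsection{Main contributions}

We reprove the main result of \citet{akr}, namely their Theorem~4 and Corollary~6 for
$D=1$ and their Theorem~13 for $D\geq2$.
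\begin{itemize}
 \item For $D=1$ and strides $s_1,\ldots,s_{H-1}>1$: every $v\in\Reg$ has exactly
 $2^{H-1}$ preimages in $\Theta_\delta$. They share one NTK, which defines a Riemannian
 metric on $\Reg$ (Theorem~\ref{thm:one}).
 \item For $D\geq2$, arbitrary strides, and filters that extend in at least two
 directions (Theorem~\ref{thm:high}):
 \begin{itemize}
  \item If no two layers are interchangeable, the same conclusions hold.
  \item Otherwise the published statement is false (Example~\ref{ex:swap}). There are
  $2^{H-1}|G|$ preimages, and they share one NTK if and only if $\delta$ is compatible.
 \end{itemize}
 \item The proof takes place in the parameter space itself. It does without finite or
 birational morphisms, normality, the theorems of Zariski and Bertini, a quotient by $G$,
 and any description of the singular locus.
\end{itemize}
Table~\ref{tab} lists the cases.

\begin{table}[h]
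\centering
\begin{tabular}{lll}
\toprule
\textbf{Architecture} & \textbf{Preimages in $\Theta_\delta$} & \textbf{One common NTK?}\\
\midrule
$D=1$, strides $>1$ & $2^{H-1}$ & for all $\delta$\\
$D\geq2$, no interchangeable layers & $2^{H-1}$ & for all $\delta$\\
$D\geq2$, some interchangeable layers & $2^{H-1}|G|$ & exactly for compatible $\delta$\\
\bottomrule
\end{tabular}
\caption{The parameters over an arbitrary smooth point of the neuromanifold.}
\label{tab}
\end{table}

\subsection{Relation to previous works}

\paragraph{The known proof.}
\citet{akr} obtain uniqueness and maximal rank at smooth points from a criterion for
finite birational morphisms \citep[Lemma~3.2]{knt}. They apply it directly for
$D\geq2$, and through \citet[Section~5]{kmst} for $D=1$. The direction of the criterion
that they need is proved with Zariski's connectedness theorem and Zariski's main theorem.
A separate induction then shows that $\Theta_\delta$ is transversal to the fibers of
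$\mu$. Here one determinant gives the rank and the transversality together, and uniqueness
follows by taking a limit.

\paragraph{Factorization of filters.}
We keep three ideas from these works. Distinguishing one-dimensional layers by the
rotational symmetry of their roots comes from \citet{kmst}, whose Theorem~2.11 describes
the critical points for $D=1$ exactly. Using generic irreducibility for $D\geq2$ comes
from \citet[Corollary~4.16]{kmmt} and \citet{akr}. Fixing the scalings by monotonicity
comes from \citet[Corollary~5.14]{kmmt} and \citet[Proposition~2]{akr}. We prove what we
need of each.

\paragraph{Ramification and conservation laws.}
A map between complex manifolds of equal dimension ramifies where its Jacobian determinant
vanishes. This classical remark is the easy case of the purity theorems of van der Waerden,
Zariski and Nagata; see \citet{ak} for the general theory, which we do not use.
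\citet{mpg} pair a parametrization with its conservation laws, and show that the parameters
can be recovered locally when the kernels of the two derivatives meet trivially.
Proposition~\ref{prop:det} verifies this condition over the whole smooth locus.

\section{FROM GENERIC FILTERS TO SMOOTH POINTS}\label{sec:general}

If all filters are nonzero, the product rule reads
\begin{equation}\label{eq:d}
 d_\theta\mu(A_1,\ldots,A_H)=\mu(\theta)\sum_{l=1}^H\frac{A_l}{P_l}.
\end{equation}
We call $\theta\in\Theta^\C$ \emph{regular} if all its filters are nonzero and the kernel of
\eqref{eq:d} contains only the infinitesimal rescalings $(c_1P_1,\ldots,c_HP_H)$ with
$\sum_lc_l=0$. Otherwise we call it \emph{critical}. Multiplying the filters by nonzero
scalars preserves regularity. We need only two properties of an architecture.
\begin{itemize}
 \item[(C)] The critical parameters lie in an algebraic subset of $\Theta^\C$ of
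 codimension at least two.
 \item[(U)] For all $\theta$ in a dense subset of $\Theta$, every $\theta'\in\Theta$ with
 $\mu(\theta')=\mu(\theta)$ has the form $(\lambda_lP_{\sigma(l)})_l$ with $\sigma\in G$
 and $\lambda_l\in\R$.
\end{itemize}
They are verified in Sections~\ref{sec:one} and~\ref{sec:high}. Proofs are collected in the
Appendix.

\begin{proposition}\label{prop:det}
Assume \textup{(C)}. Then every $\theta\in\mu^{-1}(\Reg)$ is regular, and
$\Phi:=(\mu,h)$ is a local diffeomorphism from the open set $\mu^{-1}(\Reg)$ to
$Y\times\R^{H-1}$.
\end{proposition}

The reason is that source and target have the same dimension, so $\Phi$ has a Jacobian
determinant. Near $\theta$, its complex zeros are critical parameters. By (C) there are too
few of these to form a hypersurface, so the determinant has no zeros there.

\begin{proposition}\label{prop:fiber}
Assume \textup{(C)} and \textup{(U)}. For every $\delta\in\R^{H-1}$, every $v\in\Reg$ has
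exactly $2^{H-1}|G|$ preimages in $\Theta_\delta$. They all have the same NTK if and only
if $\delta$ is compatible.
\end{proposition}

For compatible $\delta$, we denote this common kernel by $K^{(\delta)}(v)$.

\begin{corollary}\label{cor:metric}
Assume \textup{(C)} and \textup{(U)}, and let $\delta$ be compatible. Then
$\mu:\Theta_\delta\to\Reg$ is a surjective local diffeomorphism, and $K^{(\delta)}(v)$
restricts to a positive definite operator on $T_v\M$. Its inverse defines a Riemannian metric
\[
 g_v(\xi,\eta):=\langle K^{(\delta)}(v)^{-1}\xi,\eta\rangle
\]
on $\Reg$, which is the pushforward of the Euclidean metric on $\Theta_\delta$. While
$\theta(t)$ lies in $\Theta_\delta$, the motion of $v$ in \eqref{eq:flow} is the Riemannian
gradient flow of $\ell$ for $g$.
\end{corollary}

\section{CONVOLUTIONS ON ONE-DIMENSIONAL SIGNALS}\label{sec:one}

Let $D=1$. If $s_i>1$, then multiplying $x$ by a suitable root of unity fixes all layers after
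the $i$-th, but moves the roots of a generic $P_i$. This one fact gives both conditions.

\begin{lemma}\label{lem:one}
If $D=1$ and $s_1,\ldots,s_{H-1}>1$, then $G$ is trivial, and \textup{(C)} and \textup{(U)}
hold.
\end{lemma}

Proposition~\ref{prop:fiber} and Corollary~\ref{cor:metric} now give the first main theorem.

\begin{theorem}\label{thm:one}
Let $D=1$ and $s_1,\ldots,s_{H-1}>1$. For all $\delta\in\R^{H-1}$ and $v\in\Reg$, exactly
$2^{H-1}$ parameters in $\mu^{-1}(v)$ satisfy \eqref{eq:inv}. They share one NTK, and these
NTKs define a Riemannian metric on $\Reg$ as in Corollary~\ref{cor:metric}.
\end{theorem}

\section{CONVOLUTIONS ON HIGHER-DIMENSIONAL SIGNALS}\label{sec:high}

For $D\geq2$ no assumption on the strides is needed. A common factor of two layers already
costs two conditions, and a generic layer does not factor at all.

\begin{lemma}\label{lem:high}
If $D\geq2$ and every layer has $k_l^{(m)}>1$ for at least two indices $m$, then
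\textup{(C)} and \textup{(U)} hold.
\end{lemma}

Again, Proposition~\ref{prop:fiber} and Corollary~\ref{cor:metric} apply.

\begin{theorem}\label{thm:high}
Let $D\geq2$, and let every layer have $k_l^{(m)}>1$ for at least two indices $m$. For all
$\delta\in\R^{H-1}$ and $v\in\Reg$, exactly $2^{H-1}|G|$ parameters in $\mu^{-1}(v)$ satisfy
\eqref{eq:inv}. They share one NTK if and only if $\delta$ is compatible, and then these NTKs
define a Riemannian metric on $\Reg$ as in Corollary~\ref{cor:metric}. In particular, if no
two layers are interchangeable, all conclusions of Theorem~\ref{thm:one} hold for every
$\delta$.
\end{theorem}

\begin{remark}
Theorem~13 of \citet{akr} asserts $2^{H-1}$ parameters and one NTK for all $\delta$, also when
$G$ is nontrivial. Its proof uses that exchanging two interchangeable filters preserves the NTK.
This is true, but the exchange alters $\delta$ unless the two norms agree, and the rescaling that
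restores $\delta$ alters the NTK. Example~\ref{ex:swap} checks this by hand.
\end{remark}

\section{CONCLUSION}

The parameter independence of the NTK on the whole smooth locus follows from two facts that can
be checked directly on polynomials: the critical parameters have codimension at least two, and
generic factorizations are unique up to scaling and order. A Jacobian determinant and the inverse
function theorem do the rest. The proof also shows that some balancedness is still required for
convolutional networks, namely between interchangeable layers.

\appendix
\section{PROOFS AND EXAMPLES}

Besides the inverse function theorem and elementary algebra of polynomials, we use the following
textbook facts \citep[see, e.g.,][]{shaf}.
\begin{itemize}
 \item[(F1)] The nonsingular points of an irreducible complex variety of dimension $n$ form a dense
 Zariski open subset and a complex $n$-manifold. If the variety is defined over $\R$, the real ones
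 form a real $n$-manifold.
 \item[(F2)] The closure of the image of a polynomial map on $\C^p$ has dimension equal to the
 generic rank of the derivative. If a constructible set maps polynomially to a set of dimension $a$
 with fibers of dimension at most $b$, then its closure has dimension at most $a+b$.
 \item[(F3)] The zero set of a nonzero polynomial on $\C^p$ has dimension $p-1$ in every Euclidean
 neighborhood of each of its points.
 \item[(F4)] The image of a projective variety under a morphism is Zariski closed. (This is used
 only for $D\geq2$.)
\end{itemize}

\subsection{Proofs of Section~\ref{sec:general}}

\subsubsection{Proof of Proposition~\ref{prop:det}}
\begin{proof}
Put $n:=\dim\Theta-(H-1)$. By (C), the generic rank of $d\mu$ is $n$, so $\dim Z=n$. Let $q_l$ be
the sum of the squares of the coefficients of $P_l$, without conjugation. Then $h_l=q_{l+1}-q_l$
extends $h$ to $\Theta^\C$. Put $e:=\sum_l\prod_{j\neq l}q_j$.

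At a regular complex parameter with $e\neq0$, the derivative of $\Phi$ is injective. Indeed, a
vector in its kernel is $(c_lP_l)_l$ with $\sum_lc_l=0$ and $c_1q_1=\cdots=c_Hq_H$. Hence
$c_i\prod_{j\neq l}q_j=c_l\prod_{j\neq i}q_j$ for all $i$ and $l$, and summing over $l$ gives
$c_ie=0$.

Now let $\theta$ be a real parameter with $\mu(\theta)\in Y$ and at most one zero filter, so that
$e(\theta)>0$. Choose a linear map $\rho:\C^k\to\C^n$ that restricts to a chart of $Z$ near
$\mu(\theta)$, and consider the polynomial
\[
 F:=\det d(\rho\circ\mu,h)\quad\text{on }\Theta^\C .
\]
In a complex neighborhood of $\theta$ we have $e\neq0$, and $F$ vanishes exactly where $d\Phi$ is
not injective. So all zeros of $F$ in this neighborhood are critical, and by (C) they have
codimension at least two. By (F3), $F(\theta)\neq0$. Thus $d_\theta\Phi$ is injective, and
$\operatorname{rank}J_\theta\geq n$.

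At $(0,P_2,\ldots,P_H)$ with $P_2,\ldots,P_H\neq0$, the rank is only $\dim V_1<n$. Therefore
$0\notin Y$. So every $\theta\in\mu^{-1}(\Reg)$ has nonzero filters, and the previous paragraph
applies to it. The kernel of $J_\theta$ has dimension at most $H-1$ and contains the infinitesimal
rescalings, so $\theta$ is regular. Finally, $\mu^{-1}(\Reg)$ is open and $Y\times\R^{H-1}$ is a
manifold of dimension $\dim\Theta$, by (F1). The inverse function theorem completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:fiber}}
\begin{proof}
\emph{Uniqueness.} Let $\theta=(P_l)_l$ and $\theta'=(Q_l)_l$ be real preimages of $v$. Choose
$\theta_r\to\theta$ in the dense set of (U). Then $\mu(\theta_r)\to v$ within $Y$ for large $r$.
Applying the local inverse of $\Phi$ at $\theta'$ to $(\mu(\theta_r),h(\theta'))$ gives
$\theta'_r\to\theta'$ with $\mu(\theta_r')=\mu(\theta_r)$. By (U), $\theta'_r$ arises from
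$\theta_r$ by rescaling and a permutation $\sigma\in G$, which is constant along a subsequence.
Linear dependence passes to the limit and all $P_l$ are nonzero. Hence each $Q_l$ is a multiple of
$P_{\sigma(l)}$.

\emph{Scaling.} Put $u_l:=P_l/\|P_l\|$ and $c:=\prod_l\|P_l\|$. We have shown that $\mu^{-1}(v)$
consists of the tuples
\begin{equation}\label{eq:fiber}
 (a_1u_{\sigma(1)},\ldots,a_Hu_{\sigma(H)}),\qquad \sigma\in G,\quad a_1\cdots a_H=c .
\end{equation}
With $\gamma_l:=\delta_1+\cdots+\delta_{l-1}$, condition \eqref{eq:inv} says that
$a_l^2=\beta+\gamma_l$ for some $\beta>-\min_l\gamma_l$. On this half-line,
$\prod_l(\beta+\gamma_l)$ increases strictly from $0$ to $\infty$, so it equals $c^2$ for exactly one
$\beta$. This leaves $2^{H-1}$ choices of signs for each $\sigma$.

\emph{The kernels.} Let $M_l:V_l\to\R^k$ be multiplication by $\prod_{j\neq l}u_j$. At
\eqref{eq:fiber}, the $l$-th block of the Jacobian is $(c/a_l)M_{\sigma(l)}$, so the NTK is
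\begin{equation}\label{eq:K}
 \sum_{l=1}^H\frac{c^2}{\beta+\gamma_l}\,M_{\sigma(l)}M_{\sigma(l)}^\top .
\end{equation}
The signs have disappeared, which finishes the proof if $G$ is trivial.

\emph{Interchangeable layers.} If $\delta$ is compatible, then $\gamma_l=\gamma_{\sigma(l)}$, so
\eqref{eq:K} does not depend on $\sigma$ either. For the count and the converse, let $V_i=V_j$ with
$i\neq j$. Since $(u_l)_l$ is regular, $M_iA=M_jB$ forces $A\in\R u_i$. As $\dim V_i\geq2$, we get
$\im M_i\neq\im M_j$. In particular $u_i\neq\pm u_j$, so different $\sigma$ give different tuples
\eqref{eq:fiber}. Moreover, if $\gamma_i\neq\gamma_j$, the values of \eqref{eq:K} at the identity and
at the transposition $(i\,j)$ differ by
\[
 \Big(\frac{c^2}{\beta+\gamma_i}-\frac{c^2}{\beta+\gamma_j}\Big)
 \big(M_iM_i^\top-M_jM_j^\top\big)\neq0. \qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:metric}}
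\begin{proof}
By Propositions~\ref{prop:det} and~\ref{prop:fiber}, $\Reg$ is open in $Y$, and
$\mu:\Theta_\delta\to\Reg$ is a surjective local diffeomorphism. Fix $\theta\in\Theta_\delta$ over $v$,
and write $J=J_\theta$ and $K=JJ^\top$. Then $K$ is a positive definite operator on $\im J=T_v\M$. The
gradients \eqref{eq:grad} span $\ker J$, so $T_\theta\Theta_\delta=\im J^\top$. The lift of
$\xi\in T_v\M$ is therefore $J^\top K^{-1}\xi$, and its squared length is
$\langle K^{-1}\xi,\xi\rangle$. So $g$ is the pullback of the Euclidean metric under any local inverse
of $\mu|_{\Theta_\delta}$, and in particular smooth. Finally,
$g_v(K\nabla\ell,\eta)=\langle\nabla\ell,\eta\rangle$ for all $\eta\in T_v\M$, so $K\nabla\ell$ is the
Riemannian gradient.
\end{proof}

\subsection{Proofs and Example of Sections~\ref{sec:one} and~\ref{sec:high}}

Parameters with a zero filter have codimension at least two, because $\dim V_l\geq2$. For the other
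critical parameters, both proofs of (C) start from the following remark.

\begin{observation}\label{obs:pole}
Let $\theta$ be critical with nonzero filters. By \eqref{eq:d}, there is a relation $\sum_lA_l/P_l=0$
with $A_l\in V_l^\C$ in which some term is nonconstant. If $A_i/P_i$ is the first such term, then $i<H$
and
\begin{equation}\label{eq:pole}
 A_i/P_i=\text{const}-\textstyle\sum_{l>i}A_l/P_l .
\end{equation}
Since $A_i$ and $P_i$ are forms of equal degree, the reduced denominator of $A_i/P_i$ is nonconstant.
By \eqref{eq:pole} it divides $\prod_{l>i}P_l$. So \emph{$P_i$ shares a prime factor with some $P_j$,
$j>i$.}
\end{observation}

\subsubsection{Proof of Lemma~\ref{lem:one}}
\begin{proof}
The least positive exponent of $y$ in $V_l$ is $t_l$, and $t_1<\cdots<t_H$. So $G$ is trivial.

For $i<H$, let $\zeta$ be a primitive $t_{i+1}$-th root of unity and put
$(\tau_if)(x,y):=f(\zeta x,y)$. Then $\tau_i$ fixes every element of $V_l^\C$ for $l>i$. The resultant
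$R_i(P):=\operatorname{Res}(P,\tau_iP)$ of binary forms is a nonzero polynomial on $V_i^\C$: since
$\zeta^{t_i}\neq1$, it does not vanish at $(x^{t_i}-y^{t_i})^{k_i-1}$. For $A,P\in V_i^\C$ we have
\begin{equation}\label{eq:rigid}
 R_i(P)\neq0\ \text{ and }\ \tau_i(A/P)=A/P\quad\Longrightarrow\quad A/P\text{ is constant},
\end{equation}
because $P$ divides $A\cdot\tau_iP$ and is coprime to $\tau_iP$.

(U) The parameters with $P_H\neq0$ and $R_i(P_i)\neq0$ for all $i<H$ are dense in $\Theta$. Take one of
them, and let $\prod_lQ_l/P_l=1$ with $Q_l\in V_l$. If there were a first nonconstant factor $Q_i/P_i$,
then $i<H$ and $\tau_i$ would fix all other factors. It would therefore fix $Q_i/P_i$, contradicting
\eqref{eq:rigid}.

(C) In Observation~\ref{obs:pole}, $\tau_i$ fixes the right side of \eqref{eq:pole}. By \eqref{eq:rigid},
$P_i$ lies on the hypersurface $R_i=0$. For each nonzero such $P_i$, the form $P_j$ vanishes at one of the
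finitely many roots of $P_i$ in $\mathbb{P}^1$. Each root imposes a nontrivial linear condition, since
$x^{N_j},y^{N_j}\in V_j$. By (F2), for each of the finitely many pairs $i<j$ these parameters have
codimension at least two.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:high} and Example}
\begin{proof}
(C) A nonzero $P_i$ has finitely many prime factors $f$, up to scalars. By Observation~\ref{obs:pole} and
(F2), it suffices to show that the multiples of $f$ in $V_j^\C$ form a subspace of codimension at least
two. Say that $f$ involves $x_1$ or $y_1$, and choose $m\neq1$ with $N:=N_j^{(m)}>0$. The monomials
$\prod_{r\neq m}x_r^{N_j^{(r)}}$ and $\prod_{r\neq m}y_r^{N_j^{(r)}}$ are coprime, so one of them, $B$, is
not divisible by $f$. Then $f$ divides no nonzero element of the plane
$\{B\,(ax_m^N+by_m^N):a,b\in\C\}\subseteq V_j^\C$, as required.

(U) Fix a layer $l$, write $N_m:=N_l^{(m)}$, and number the directions so that $N_1,N_2>0$. The polynomial
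\[
 x_1^{N_1}+(x_2^{N_2}-1)\textstyle\prod_{m\geq3}x_m^{N_m}
\]
is irreducible over $\C$, by Eisenstein's criterion at the prime $x_2-1$. It has degree exactly $N_m$ in each
$x_m$, so its homogenization is an irreducible element of $V_l$. The reducible forms of this multidegree,
together with $0$, are Zariski closed. Indeed, the multidegree splits in finitely many ways, and for each
splitting (F4) applies to the multiplication map on a product of two projective spaces. Hence the irreducible
forms are the complement of a proper algebraic subset of $V_l$.

So for a dense set of $\theta$, every $P_l$ is irreducible and contains every monomial of $V_l$. Let
$\prod_lQ_l=\prod_lP_l$ with $Q_l\in V_l$. All $Q_l$ are nonconstant, so unique factorization gives
$Q_l=\lambda_lP_{\sigma(l)}$ for a permutation $\sigma$. Comparing monomials gives
$V_{\sigma(l)}\subseteq V_l$. Summing dimensions over $l$ shows that all these inclusions are equalities, so
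$\sigma\in G$.
\end{proof}

\begin{example}\label{ex:swap}
Take $D=H=2$, two $2\times2$ filters, and all strides equal to one. For generic $a,b\in V_1=V_2$ of norm one,
$v=2ab$ is a smooth point of $\M$. The four parameters $\pm(a,2b)$ and $\pm(b,2a)$ all map to $v$, and all have
$\delta_1=3$. The corner entry of the end-to-end filter is $w_{1,00}\,w_{2,00}$, so the corresponding diagonal
entry of the NTK is $w_{1,00}^2+w_{2,00}^2$. At $(a,2b)$ and $(b,2a)$ it equals
\[
 a_{00}^2+4b_{00}^2\qquad\text{and}\qquad 4a_{00}^2+b_{00}^2,
\]
respectively. These differ whenever $a_{00}^2\neq b_{00}^2$. Hence neither the count $2^{H-1}$ nor the parameter
independence for all $\delta$ extends to interchangeable layers. \hfill$\diamondsuit$
\end{example}

\end{document}
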